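# A Study on the Sensitivity Set of Online Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation has to hide the *sensitivity set* of an algorithm, that is, all changes of the output that one sample can cause. This set is studied for regularized online least squares with bounded labels, step sizes $(t+t_0)^{-\theta}$ and regularization parameters $(t+t_0)^{\theta-1}$. For every Mercer kernel of rank at least two on a connected compact space, the sensitivity is shown to have exact order $t^{(1-3\theta)/2}$, in place of the bound $t^{1-2\theta}$ of Nie and Wang. When the reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^s([0,1]^d)$ with $s>d/2+1$, the closed convex hull of the sensitivity set is determined up to constant factors. For these kernels, the order of the least data-independent additive noise giving pure $\epsilon$-differential privacy, $\epsilon\le1$, is then found in $L^2$ and, if $s>d$, in the RKHS norm. Protecting all samples costs polynomially more than protecting the last one, in $L^2$ if $s<d$ and in the RKHS norm if $s>d$. The resulting exponents come arbitrarily close to $1-2\theta$.

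## Keywords

Online Learning, Differential Privacy, Output Perturbation, Sensitivity Set, Lower Bound

## 1. Introduction

Online kernel algorithms [1] [2] use each sample once, and a simple way to make them differentially private [3] is to add noise to their output. Nie and Wang [4] took this approach for least squares. They bounded the effect of the last sample by $O(t^{1-2\theta})$ and added noise of that size. This paper determines how far the sensitivity bound and the noise can be reduced.

Earlier analyses of gradient methods bound the radius of the sensitivity set [5] [6] [7]. Lower bounds on the radius, such as [8], use losses constructed for the purpose. For approximate privacy, a bound on the RKHS radius is enough to calibrate Gaussian process noise [9]. For pure privacy the shape of the set matters [10]. In infinite dimensions elliptical noise always fails [11], and a Laplace series works under a weighted $\ell^1$ condition on the set [12]. Neither the exact radius nor the shape appears to have been known for online regression with a given kernel.

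Three results are proved. Theorem 1 finds the radius for every kernel of rank at least two on a connected space. Theorem 2, the main result, finds the convex hull for Sobolev kernels with $s>d/2+1$, a class that includes the Matérn kernels of smoothness $3/2$ and $5/2$. Later inputs turn the influence of an earlier sample in new directions, so the hull contains a ball whose dimension grows polynomially with $t$. Theorem 3 deduces matching upper and lower bounds for the noise.

The proofs concern products of relaxed projections. For finitely many hyperplanes, orbits of projections are bounded [13] [14], and in the homogeneous case they have finite length [15]. Lemma 2 shows that a connected family behaves differently. The idea of turning a vector by many projections is known from [16], where the subspaces are built for that purpose. Here they are prescribed by the kernel, and the number of steps is limited.

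## 2. Fundamental Principles

Let $X$ be a compact metric space and $Z=X\times[-M,M]$. Let $K$ be a Mercer kernel on $X$ with RKHS $\mathcal H_K$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_K$. Write $K_x=K(x,\cdot)$ and $\kappa^2=\max_xK(x,x)>0$. Fix $0<\theta<1$ and $t_0$ with $t_0^\theta\ge\kappa^2+1$, and put $\eta_j=(j+t_0)^{-\theta}$ and $\lambda_j=(j+t_0)^{\theta-1}$. A sample $z=((x_j,y_j))_{j=0}^{t-1}\in Z^t$ produces $f_t=f_t^z$ through

$$f_0=0,\qquad f_{j+1}=f_j-\eta_j\big[(f_j(x_j)-y_j)K_{x_j}+\lambda_jf_j\big].\tag{1}$$

At a fixed time $t$ the released function is

$$f_{t,\mathcal A}=f_t+b,\tag{2}$$

where $b$ is independent of the sample. In [4], $b$ is a real number. This leaves the differences $f_t(x)-f_t(x')$ exposed, so here $b$ may be any random function.

**Definition 1** *The sensitivity set $S_t$ consists of all $f_t^z-f_t^{\bar z}$ with $z,\bar z$ differing in at most one entry. Its subset $S_t^{\rm last}$ is obtained when only the last entry may differ.*

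Both sets are symmetric and contain $0$. The sensitivity used in [4] is $\Delta f_t=\sup\{\|h\|_\infty:h\in S_t^{\rm last}\}$.

**Definition 2** *A random element $b$ $\epsilon$-hides a set $S$ if, for all $h\in S$ and all Borel sets $\mathcal O$,*

$$\Pr\{b+h\in\mathcal O\}\le e^\epsilon\Pr\{b\in\mathcal O\}.\tag{3}$$

Thus (2) is $\epsilon$-differentially private exactly when $b$ $\epsilon$-hides $S_t$.

A *combination on $F\subset X$* is a finite sum $\sum_ic_iK_{\xi_i}$ with $\xi_i\in F$, and its *mass* is $\sum_i|c_i|$. If $h$ is a combination on $F$ of mass $m$, then $|\langle h,g\rangle|\le m\sup_F|g|$. Let $\mathcal B$ be the unit ball of $\mathcal H_K$ and $\mathcal M$ the closed convex hull of $\{\pm K_x:x\in X\}$. Set

$$R_t=\lambda_t^{-1/2},\qquad r_t=M\eta_tR_t=M(t+t_0)^{(1-3\theta)/2}.\tag{4}$$

Positive constants $c,C$ may change from line to line. These constants, and the meaning of "large $t$", depend only on $K,\theta,t_0$ and on auxiliary objects chosen from $K$. For numbers, $A\asymp B$ means $cB\le A\le CB$. For sets it means $cB\subset A\subset CB$.

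## 3. Sensitivity Analysis

First the regularization is factored out. Put $a_j=1-\eta_j\lambda_j=(j+t_0-1)/(j+t_0)$ and $\gamma_j=\eta_j/a_j$, and define the self-adjoint operators

$$T_jg=g-\gamma_jg(x_j)K_{x_j}.$$

The inequality $\eta_j(\kappa^2+\lambda_j)\le1$ gives $\gamma_j\kappa^2\le1$. Hence

$$\gamma_jg(x_j)^2\le\|g\|_K^2-\|T_jg\|_K^2\le2\gamma_jg(x_j)^2.\tag{5}$$

For $k<t$ let $\Pi_k=T_{t-1}\cdots T_{k+1}$, with $\Pi_{t-1}=I$, and let $\omega_k=\eta_k(k+t_0)/(t-1+t_0)$. Then $\omega_k\le\min\{\gamma_k,\eta_{t-1}\}$, and $\omega_k\ge\gamma_k/2$ for $k\ge t/2$.

Recursion (1) reads $f_{j+1}=a_jT_jf_j+\eta_jy_jK_{x_j}$. So for $g\in\mathcal H_K$,

$$\langle f_t,g\rangle=\sum_{k<t}\omega_ky_k\,g_k(x_k),\qquad\text{where } g_{t-1}=g,\quad g_{k-1}=T_kg_k.\tag{6}$$

If $\bar z$ arises from $z$ by replacing $(x_k,y_k)$ with $(\bar x,\bar y)$, then

$$f_t^z-f_t^{\bar z}=\omega_k\Pi_k\big[(y_k-f_k(x_k))K_{x_k}-(\bar y-f_k(\bar x))K_{\bar x}\big].\tag{7}$$

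The upper bounds follow from the usual energy argument for the least mean squares algorithm (compare [17]).

**Lemma 1** *For every Mercer kernel, every sample and all $t\ge1$,*

$$\|f_t\|_K\le MR_t,\qquad S_t^{\rm last}\subset Cr_t\mathcal M,\qquad S_t\subset Cr_t(\mathcal B\cap R_t\mathcal M).$$

*Proof.* By (5), $\sum_k\gamma_kg_k(x_k)^2\le\|g\|_K^2$. Also $\sum_k\omega_k^2/\gamma_k\le t\eta_{t-1}\le R_t^2$. The Cauchy–Schwarz inequality in (6) gives the first claim.

Consequently $\omega_k$ times the bracket in (7) has mass at most $Cr_t$. Taking $k=t-1$ gives the second claim.

Finally, $\|\Pi_kK_x\|_K\le\kappa$. By (5) and Cauchy–Schwarz, $\Pi_kK_x$ is a combination of mass at most $1+\kappa(\sum_{j<t}\gamma_j)^{1/2}\le CR_t$. This gives the third claim. □

The next lemma shows that bounded labels can drive a value of $f_t$ up to the order $MR_t$.

**Lemma 2** *Let $X$ be connected. Fix $E>0$ and $x'\in X$ with $K_{x'}\ne0$. For large $t$ and every $x^*$ with $\operatorname{dist}(K_{x^*},\mathbb RK_{x'})^2\ge E$, there is a sample such that*

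$$f_t(x^*)\ge cMR_t,\qquad|f_t(x')|\le M.$$

*Proof.* Let $I_1=\{k:3t/4\le k<t\}$ and $I_2=\{k:t/2\le k<3t/4\}$. All labels outside $I_2$ are set to $0$. Put $\Gamma=\sum_{k\in I_2}\gamma_k\asymp R_t^2$ and $\tau=\frac12\sqrt{E/\Gamma}$. Take $g=K_{x^*}$ in (6). The inputs will be chosen backwards in time.

On $I_1$ take $x_k=x'$. The product of these $T_k$ fixes $K_{x'}^\perp$ and multiplies $K_{x'}$ by some $q\in[0,e^{-cR_t^2}]$. So, for the largest $k\in I_2$, the function $g_k$ has squared norm at least $E$ and mass at most $V=1+\kappa^2/K(x',x')$. For large $t$ it also satisfies $|g_k(x')|\le q\kappa^2\le\tau$.

On $I_2$ the inputs are chosen so that $|g_k(x_k)|=\tau$. Suppose this has been done for all larger indices in $I_2$. By (5),

$$\|g_k\|_K^2\ge E-2\tau^2\Gamma=E/2,$$

and $g_k$ has mass at most $V+\tau\Gamma$. Therefore

$$\|g_k\|_\infty\ge\frac{E}{2(V+\tau\Gamma)}\ge\tau$$

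as soon as $\tau V\le E/4$. On the other hand $|g_k(x_{k+1})|\le\tau$. For the largest $k$ this was shown above, and for the others it holds because $T_{k+1}$ multiplies the value at $x_{k+1}$ by a number in $[0,1]$. Connectedness now gives a point $x_k$ with $|g_k(x_k)|=\tau$.

Take $y_k=M\operatorname{sgn}g_k(x_k)$ on $I_2$. Then (6) gives $f_t(x^*)\ge M\tau\Gamma/2=M\sqrt{E\Gamma}/4$. The steps in $I_1$ and Lemma 1 give $|f_t(x')|\le q\kappa MR_t\le M$. □

**Theorem 1** *Let $X$ be connected and $\dim\mathcal H_K\ge2$. For large $t$,*

$$\Delta f_t\asymp\sup_{h\in S_t}\|h\|_\infty\asymp\sup_{h\in S_t}\|h\|_K\asymp r_t.\tag{8}$$

*If also $K(x,x)>0$ for all $x$, then $\overline{\operatorname{conv}}\,S_t^{\rm last}\asymp r_t\mathcal M$.*

*Proof.* The upper bounds are in Lemma 1. Choose $x^*,x'$ with linearly independent sections, and let $t/2\le k<t$. Use Lemma 2 for the first $k$ entries. At position $k$, compare the entries $(x',f_k(x'))$ and $(x^*,0)$, both of which lie in $Z$. By (7), $\omega_kf_k(x^*)\Pi_kK_{x^*}\in S_t$. Hence

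$$\pm cr_t\Pi_kK_{x^*}\in\operatorname{conv}S_t\quad\text{for all inputs }x_{k+1},\dots,x_{t-1}.\tag{9}$$

For $k=t-1$ this holds with $S_t^{\rm last}$, which proves (8).

Now suppose no section vanishes, and fix two linearly independent sections. The larger of the distances from $K_x$ to the two lines they span is continuous and positive on $X$. So one value of $E$ serves all $x^*$, and (9) holds uniformly in $x^*$. □

The behavior in Lemma 2 can be absent in batch learning. For $K(x,x')=e^{-|x-x'|}$ on $[0,1]$, truncation at $\pm M$ increases neither the RKHS norm nor the empirical loss. The batch regularized estimator for this kernel is therefore always bounded by $M$.

From now on the following is assumed.

**(S)** *$X=[0,1]^d$, and $\mathcal H_K=H^s(X)$ with an equivalent norm, where $s>d/2+1$.*

Three standard consequences are used in this section. The space $\mathcal H_K$ contains all smooth functions, multiplication by a smooth function is bounded on it, and the functions in $\mathcal B$ have equicontinuous gradients. In particular Theorem 1 applies, and (9) holds for every $x^*$.

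Replacing $K$ by $K/\kappa^2$ and $\gamma_j$ by $\kappa^2\gamma_j$ leaves $T_j$ unchanged and rescales $\mathcal B,\mathcal M$ by constants. So for the rest of this section take $\kappa=1$ and $\gamma_j\le1$.

The construction is local. Fix $x\in X$ and choose:

- a relatively open neighborhood $U$ of $x$ and $k_0\in(0,1]$ with $k_0\le K\le\frac32k_0$ on $U\times U$;
- a point $x^\circ\in U\setminus\{x\}$ in the interior of the cube;
- a compact convex neighborhood $D$ of $x$ in $X$ with $D\subset U\setminus\{x^\circ\}$.

Let $F=D\cup\{x^\circ\}$, and let $Q$ be the orthogonal projection onto the functions vanishing on $F$. For a unit vector $e$, let $u\in\mathcal H_K$ represent the functional $f\mapsto\partial_ef(x^\circ)$. Equicontinuity of the gradients gives

$$\|K_{x^\circ+\ell e}-K_{x^\circ}-\ell u\|_K=o(|\ell|)\qquad(\ell\to0).\tag{10}$$

Some smooth function vanishes on $F$ and has $\partial_ef(x^\circ)\neq0$, so $Qu\ne0$. After reversing $e$ if necessary, there is a point $x^*$ with

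$$3\alpha:=(Qu)(x^*)=\langle QK_{x^*},u\rangle>0.$$

Take $k=\lceil t/2\rceil$. Split the indices $k+1,\dots,t-1$ into $n\ge cR_t^2$ consecutive blocks, each with $\sum\gamma_j\ge1$. Let $\mathcal C_i\subset\mathcal B$ be the convex hull of all images of $K_{x^*}$ under the operators of the first $i$ blocks, with arbitrary inputs. By (9),

$$cr_t(\mathcal C_n-\mathcal C_n)\subset\operatorname{conv}S_t.\tag{11}$$

The plan is to reach a function that is almost zero on $F$ but has positive slope at $x^\circ$. Inputs on the two sides of $x^\circ$ can then switch its sign on $D$ repeatedly. Each switch allows a small prescribed combination to be added.

**Lemma 3** *Suppose $g\in\mathcal C_i$, $i<n$, has a zero in $X$. If $c_lg(\xi_l)<0$ for all $l$ and $\sum_l|c_l|/|g(\xi_l)|\le1/2$, then $g+\sum_lc_lK_{\xi_l}\in\mathcal C_{i+1}$. In particular $g\in\mathcal C_{i+1}$.*

*Proof.* A block whose inputs all equal $\xi$ acts as

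$$g\mapsto g-\beta(\xi)g(\xi)K_\xi,\qquad\beta(\xi)=\frac{1-\prod_j(1-\gamma_jK(\xi,\xi))}{K(\xi,\xi)}\in\Big[\frac12,\frac1{K(\xi,\xi)}\Big].\tag{12}$$

The lower bound uses $(1-e^{-q})/q\ge1/2$ for $0<q\le1$. This linear map sends $\mathcal C_i$ into $\mathcal C_{i+1}$. Average the images of $g$, giving $\xi_l$ the weight $|c_l|/(\beta(\xi_l)|g(\xi_l)|)$. These weights sum to at most $1$, and the remaining weight is given to a zero of $g$. □

Set

$$\tau=\frac2{\sqrt n},\qquad\mu=\frac{18\tau}{k_0},\qquad\ell=\frac{20\mu}\alpha,\qquad\nu=4\mu\ell=\nu_0\tau^2,$$

where $\nu_0$ does not depend on $t$. Put $x^\pm=x^\circ\pm\ell e$ and $u_\ell=(K_{x^+}-K_{x^-})/(2\ell)$. As $t\to\infty$, $\tau\to0$, and $u_\ell\to u$ by (10). In the next three lemmas $t$ is large, so in particular $x^\pm\in U$.

**Lemma 4** *Let $g\in\mathcal C_i$ with $i+5\le n$, $|g(x^\circ)|\le3\tau$ and $\langle g,u\rangle\ge\alpha$. Let $w$ be a combination of mass at most $3\tau$ on $\{\xi\in F:|g(\xi)|\le3\tau\}$. Then $g-\nu u_\ell+w$ belongs to $\mathcal C_{i+5}$ and has a zero.*

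*Proof.* Since $\|g\|_K\le1$, (10) gives $\pm g(x^\pm)\ge\alpha\ell/2-3\tau\ge9\mu$. Split $w=w^+-w^-$ according to the signs of its coefficients. Add to $g$, in this order,

$$-\mu K_{x^+},\qquad w^+,\qquad2\mu K_{x^-},\qquad-w^-,\qquad-\mu K_{x^+}.$$

The sum of these terms is $-\nu u_\ell+w$, and their total mass is at most $5\mu$. So at every stage the function is at least $4\mu$ at $x^+$ and at most $-4\mu$ at $x^-$. It therefore has a zero, and Lemma 3 permits the first, third and fifth additions.

Let $\xi$ be a point used in $w$. After the first addition, the value at $\xi$ is at most $3\tau-k_0\mu\le-6\tau$. Since $w^+\ge0$ on $U$, the value after the third is at least

$$-3\tau-\tfrac32k_0\mu+2k_0\mu=6\tau.$$

So Lemma 3 permits the second and fourth additions as well. □

The starting function is obtained by a perceptron-type argument. Put $B=\|u\|_K+2$.

**Lemma 5** *(a) There are $i_0\le2/\tau^2$ and $\psi\in\mathcal C_{i_0}$ with $|\psi|\le\tau$ on $F$ and $\langle\psi,u\rangle\ge2\alpha$.*

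*(b) There is a combination $v$ on $F$, of mass at most $\tau/\nu$, such that $\chi=u_\ell-v$ satisfies $|\chi|\le\tau$ on $F$, and $\|v\|_K,\|\chi\|_K\le B$.*

*Proof.* Fix $0<\zeta\le\min\{1/2,\alpha/2\}$ with $8\zeta^2\nu_0\le1$. The range of $I-Q$ is the closed span of $\{K_\xi:\xi\in F\}$. So there is a combination $v_0$ on $F$ with $\|(I-Q)u-v_0\|_K\le\zeta$. Its mass $V$ does not depend on $t$.

(a) Start from $g=K_{x^*}$. While some $\xi\in F$ has $|g(\xi)|>\tau$, spend one block on $\xi$. By (12), this lowers $\|g\|_K^2$ by at least $\tau^2/2$. The process stops at some $\psi$ after at most $2/\tau^2=n/2$ blocks. Since $Q\psi=QK_{x^*}$,

$$\langle\psi,u\rangle=3\alpha+\langle\psi,(I-Q)u\rangle\ge3\alpha-\tau V-\zeta\ge2\alpha.$$

(b) Start from $g=(I-Q)u_\ell-v_0$, whose norm is at most $2\zeta$. While some $\xi\in F$ has $|g(\xi)|>\tau$, subtract $\tau\operatorname{sgn}(g(\xi))K_\xi$. Each subtraction lowers $\|g\|_K^2$ by at least $\tau^2$. At the end $g=(I-Q)u_\ell-v$, where $v$ has mass at most

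$$V+4\zeta^2/\tau\le1/(\nu_0\tau)=\tau/\nu.$$

The function $\chi=Qu_\ell+g$ agrees with $g$ on $F$. Both $v$ and $\chi$ have norm at most $\|u_\ell\|_K+2\zeta\le B$. □

**Lemma 6** *There is $a>0$, independent of $t$, such that $\mathcal C_n-\mathcal C_n$ contains every combination $\phi$ on $F$ of mass at most $a/\tau$ with $\|\phi\|_K\le a$ and $\phi(x)=\phi(x^\circ)=0$.*

*Proof.* Choose $0<a\le1/8$ with $8a\nu_0B\le1$ and $(3\nu_0B+1)aB\le\alpha$. Let

$$\tilde g=g-\frac{g(x^\circ)}{K(x^\circ,x^\circ)}K_{x^\circ}$$

be the orthogonal projection of $g$ onto the functions vanishing at $x^\circ$. For $\xi\in D$, $\tilde K_\xi$ is a combination on $\{\xi,x^\circ\}$ of mass at most $5/2$. The sections $K_\xi$ and $K_{x^\circ}$ are linearly independent, so compactness gives $k_1>0$ with $k_1\le\tilde K_\xi(\xi)\le1$ on $D$. Also $v-\tilde v$ is a multiple of $K_{x^\circ}$ of mass at most $B/k_0$.

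First $\phi$ is reduced to a function that is small on $F$. Put $q_0=\phi$. The properties

$$q_j(x^\circ)=0,\qquad\|q_j\|_K\le a,\qquad\min_D|q_j|\le\tau$$

hold for $j=0$ and will be preserved. If $\max_D|q_j|>\tau$, use the connectedness of $D$ to choose $\xi_j\in D$ with $|q_j(\xi_j)|=\tau$, and set

$$q_{j+1}=q_j-q_j(\xi_j)\tilde K_{\xi_j}+\nu\tilde v.\tag{13}$$

For large $t$,

$$|q_{j+1}(\xi_j)|\le(1-k_1)\tau+\nu B\le\tau,\tag{14}$$

and

$$\|q_{j+1}\|_K^2\le\|q_j\|_K^2-\tau^2+2a\nu B+\nu^2B^2\le\|q_j\|_K^2-\tau^2/2.$$

So the three properties persist, and the process stops at an index $J\le2a^2/\tau^2$ with $|q_J|\le\tau$ on $F$. Each step adds mass at most $\frac52\tau+\tau+\nu B/k_0\le4\tau$. Hence $q_J$ is a combination on $F$ of mass at most $a/\tau+4J\tau\le2a/\tau$.

Now this path is followed in reverse. Let $m=\lceil2a/\tau^2\rceil$ and define

$$p_i=\frac im\,q_J\quad(0\le i\le m),\qquad p_{m+j}=q_{J-j}\quad(0\le j\le J),\qquad g_i=\psi-i\nu\chi+p_i.$$

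For large $t$, $m+J\le3a/\tau^2$, so $i\nu\le3a\nu_0\le1$ throughout. Consequently

$$\langle g_i,u\rangle\ge2\alpha-(3a\nu_0B+a)B\ge\alpha.$$

Moreover $|g_i(\xi)|\le3\tau$ at every $\xi\in F$ with $|p_i(\xi)|\le\tau$, and in particular at $x^\circ$. The increments are

$$g_{i+1}-g_i=-\nu u_\ell+w_i,\qquad w_i=\nu v+p_{i+1}-p_i.$$

There are two cases.

- If $i<m$, then $w_i=\nu v+q_J/m$ is a combination on $F$ of mass at most $2\tau$, and $|p_i|\le\tau$ on all of $F$.
- If $i\ge m$, then $p_i=q_{j+1}$ and $p_{i+1}=q_j$ for some $j$. By (13), $w_i=q_j(\xi_j)\tilde K_{\xi_j}+\nu(v-\tilde v)$. This is a combination on $\{\xi_j,x^\circ\}$ of mass at most $3\tau$. By (14), $|p_i|\le\tau$ at both points.

Lemma 4 therefore applies at every step, starting from $g_0=\psi$. There are enough blocks, because

$$i_0+5(m+J)\le(2+15a)/\tau^2\le4/\tau^2=n.$$

The final function has a zero, so by Lemma 3 it can be kept unchanged through the remaining blocks. Thus

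$$\psi-(m+J)\nu\chi+\phi\in\mathcal C_n.$$

The same argument with all $p_i=0$ gives $\psi-(m+J)\nu\chi\in\mathcal C_n$. The difference of these two functions is $\phi$. □

The main result now follows by a partition of unity.

**Theorem 2** *Under (S), for large $t$,*

$$\overline{\operatorname{conv}}\,S_t\asymp r_t(\mathcal B\cap R_t\mathcal M).\tag{15}$$

*Proof.* One inclusion is Lemma 1. For the other, cover $X$ by the relative interiors of finitely many sets $D_l$ of the above kind, and take a subordinate smooth partition of unity $(\pi_l)$.

Let $h=\sum_ic_iK_{\xi_i}$ have norm at most $2$ and mass at most $R_t$. Then $h=\sum_lh_l$, where $h_l=\sum_ic_i\pi_l(\xi_i)K_{\xi_i}$ is a combination on $D_l$ of mass at most $R_t$. The identity $\langle h_l,f\rangle=\langle h,\pi_lf\rangle$ gives $\|h_l\|_K\le C$.

Let $x,x^\circ$ be the points attached to $D_l$, and let $h_l'$ be the orthogonal projection of $h_l$ onto $\operatorname{span}\{K_x,K_{x^\circ}\}$. It has mass at most $C$, so $cr_th_l'\in\overline{\operatorname{conv}}\,S_t$ by Theorem 1.

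The remainder $h_l-h_l'$ vanishes at $x$ and $x^\circ$. It has norm at most $C$ and mass at most $R_t+C\le C/\tau$. Lemma 6 and (11) give $cr_t(h_l-h_l')\in\operatorname{conv}S_t$.

Summing these finitely many pieces yields $cr_th\in\overline{\operatorname{conv}}\,S_t$. Every element of $\mathcal B\cap R_t\mathcal M$ is a limit of such $h$. □

The factor in front of $\mathcal M$ in (15) is $r_tR_t\asymp Mt^{1-2\theta}$, which is the order of the constant $C_t$ in [4].

## 4. Error Analysis

In this section (S) is assumed, $0<\epsilon\le1$, and $\|\cdot\|_2$ is the norm of $L^2(X)$ with Lebesgue measure. Let $\mathcal N_2(S)$ be the infimum of $(\mathbb E\|b\|_2^2)^{1/2}$ over all $L^2$-valued $b$ that $\epsilon$-hide $S$. Define $\mathcal N_K(S)$ in the same way with $\mathcal H_K$.

These quantities measure the price of privacy in (2). Centering $b$ preserves (3). For centered $b$ and a regression function $f_\rho$ in the space considered,

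$$\mathbb E\|f_{t,\mathcal A}-f_\rho\|^2=\mathbb E\|f_t-f_\rho\|^2+\mathbb E\|b\|^2.$$

Boundary-adapted wavelets [19] [20] provide a Riesz basis $(e_{jl})$ of $H^s(X)$, with at most $C2^{jd}$ and at least $c2^{jd}$ functions at each level $j\ge0$. It is orthogonal in $L^2$ and satisfies

$$\|e_{jl}\|_2\asymp2^{-js},\qquad\sup_x\sum_l|e_{jl}(x)|\le C2^{-j(s-d/2)}.\tag{16}$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L^2$. Choose its eigenfunctions $\varphi_i$ as an orthonormal basis of $\mathcal H_K$. By (16) and the min–max principle, $\sigma_i\asymp i^{-2s/d}$. For $f=\sum_i\hat f_i\varphi_i$, the two norms are $\|f\|_2^2=\sum_i\sigma_i\hat f_i^2$ and $\|f\|_K^2=\sum_i\hat f_i^2$. Put

$$N=\#\{i:\sigma_i\ge\lambda_t\}\asymp\lambda_t^{-d/(2s)},\qquad\Sigma=\sum_{i\le N}\sqrt{\sigma_i}.$$

The lower bounds use the Cramér–Rao inequality after Gaussian smoothing. Related variance inequalities were applied to privacy in [18].

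**Lemma 7** *Let $b$ $\epsilon$-hide a symmetric set $S\subset\mathbb R^N$. Suppose that $\overline{\operatorname{conv}}\,S$ lies between the centered Euclidean balls of radii $0<r\le r'$. Then for all $w_i>0$,*

$$\sum_iw_i^2\,\mathbb Eb_i^2\ge\frac{r^2}{4\epsilon^2}\Big(\sum_iw_i\Big)^2-\frac{r'^2}{2\epsilon}\sum_iw_i^2.$$

*Proof.* Assume the left side is finite. Add to $b$ an independent centered Gaussian vector of covariance $\varsigma^2I$, where $\varsigma^2=r'^2/(2\epsilon)$. The density $p$ of the sum is smooth and positive, and $p(y+h)\le e^\epsilon p(y)$ for $h\in S$.

The function $\ln p(y)+|y|^2/(2\varsigma^2)$ is the logarithm of a Laplace transform, so it is convex. Hence, for $h\in S$,

$$h\cdot\nabla\ln p(y)\le\ln\frac{p(y+h)}{p(y)}+\frac{|h|^2}{2\varsigma^2}\le2\epsilon.$$

This inequality extends to the closed convex hull, so $|\nabla\ln p|\le2\epsilon/r$. The numbers $I_i=\int(\partial_i\ln p)^2p$ thus have sum at most $4\epsilon^2/r^2$. Integration by parts gives

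$$1=-\int y_i\,\partial_ip\le(\mathbb Eb_i^2+\varsigma^2)^{1/2}I_i^{1/2}.$$

Multiply by $w_i$, sum over $i$, and apply Cauchy–Schwarz. □

**Lower bounds.** First let $b$ $\epsilon$-hide a single vector $h\neq0$, and put $m=\lceil1/\epsilon\rceil$. In either norm, $\|b\|<m\|h\|/2$ implies $\|b+mh\|\ge m\|h\|/2$. Applying (3) $m$ times gives

$$\Pr\{\|b\|\ge m\|h\|/2\}\ge1/(1+e^2).$$

By Theorem 1, it follows that

$$\mathcal N_2(S_t^{\rm last})\ge cr_t/\epsilon,\qquad\mathcal N_K(S_t^{\rm last})\ge cr_t/\epsilon.\tag{17}$$

Next let $h=\sum_{i\le N}\hat h_i\varphi_i\in\mathcal B$. Then $h=\int g(x)K_x\,dx$ with $g=\sum_{i\le N}\hat h_i\varphi_i/\sigma_i$, and $\int|g|\le\|g\|_2\le R_t$. So $h\in R_t\mathcal M$.

By Theorem 2, the first $N$ coordinates of $S_t$ therefore satisfy the hypothesis of Lemma 7 with $r\asymp r'\asymp r_t$. Let $b$ $\epsilon$-hide $S_t$. The choices $w_i=\sqrt{\sigma_i}$ and $w_i=1$ give

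$$\mathbb E\|b\|_2^2\ge\frac{cr_t^2\Sigma^2}{\epsilon^2}-\frac{Cr_t^2}\epsilon,\qquad\mathbb E\|b\|_K^2\ge\frac{cr_t^2N^2}{\epsilon^2}-\frac{Cr_t^2N}\epsilon.$$

The first subtracted term is at most $C\,\mathbb E\|b\|_2^2$ by (17). The second is absorbed because $N\to\infty$. Thus

$$\mathcal N_2(S_t)\ge cr_t\Sigma/\epsilon,\qquad\mathcal N_K(S_t)\ge cr_tN/\epsilon.\tag{18}$$

**Upper bounds.** As in [12], the noise is a Laplace series. Let $\Lambda_i$ be independent with density $e^{-|y|}/2$. Shifting this sequence by $(c_i)$ multiplies probabilities by at most $\exp(\sum_i|c_i|)$. This is clear for cylinder events, and extends to all events by the monotone class theorem.

Hence, if $\sum_i\|v_i\|^2<\infty$ in a Hilbert space, the series $b=\sum_i\Lambda_iv_i$ converges almost surely and $\mathbb E\|b\|^2=2\sum_i\|v_i\|^2$. It $\epsilon$-hides all vectors $\sum_ic_iv_i$ with $\sum_i|c_i|\le\epsilon$.

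Let $(e_{jl}^*)$ be the dual Riesz basis in $\mathcal H_K$, so that $h=\sum_{j,l}\langle h,e_{jl}\rangle e_{jl}^*$. Define the real number $j_0$ by $2^{j_0s}=R_t$, so that $2^{j_0d}\asymp N$. Apply Cauchy–Schwarz on $\mathcal B$ and (16) on $\mathcal M$. Lemma 1 then gives, for $h\in S_t$,

$$\sum_l|\langle h,e_{jl}\rangle|\le Cr_tm_j,\qquad m_j=2^{jd/2}\min\{1,2^{-(j-j_0)s}\}.\tag{19}$$

For $h\in S_t^{\rm last}$, (19) holds with $j_0=0$.

For the RKHS norm, suppose $s>d$ and fix $0<\zeta<\min\{d,s-d\}$. Take

$$v_{jl}=\frac{Cr_t}\epsilon\,m_j2^{\zeta|j-j_0|}e_{jl}^*.$$

By (19), the resulting series $\epsilon$-hides $S_t$ when $C$ is large. Its size is

$$\mathbb E\|b\|_K^2\le\frac{Cr_t^2}{\epsilon^2}\sum_j2^{jd}m_j^2\,2^{2\zeta|j-j_0|}\le\frac{Cr_t^2\,2^{2j_0d}}{\epsilon^2}.$$

This matches (18). With $j_0=0$ it matches (17).

For the $L^2$ norm, let $P$ be the orthogonal projection onto $\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$. Use together the two families

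$$v_i=\frac{Cr_t}\epsilon\Big(\frac\Sigma{\sqrt{\sigma_i}}\Big)^{1/2}\varphi_i\quad(i\le N),\qquad v_{jl}=\frac{Cr_t}\epsilon\sqrt N\,(I-P)e_{jl}^*.$$

Let $h\in S_t$ and take $C$ large. The coefficients of $Ph$ in the first family have absolute sum at most $\epsilon/2$, by Cauchy–Schwarz. The same holds for $(I-P)h$ in the second family, by (19) and $\sum_jm_j\le C\sqrt N$. So the series $\epsilon$-hides $S_t$.

Bessel's inequality for $(e_{jl}^*)$ gives

$$\sum_{j,l}\|(I-P)e_{jl}^*\|_2^2=\sum_{i>N}\sigma_i\sum_{j,l}\langle e_{jl}^*,\varphi_i\rangle^2\le CN^{1-2s/d}.$$

Therefore

$$\mathbb E\|b\|_2^2\le\frac{Cr_t^2}{\epsilon^2}\big(\Sigma^2+N^{2-2s/d}\big)\le\frac{Cr_t^2\Sigma^2}{\epsilon^2}.$$

For $S_t^{\rm last}$, the single family $v_{jl}=(Cr_t/\epsilon)e_{jl}^*$ gives $\mathbb E\|b\|_2^2\le Cr_t^2/\epsilon^2$ in the same way.

Since $\Sigma\asymp\sum_{i\le N}i^{-s/d}$, the lower and upper bounds together prove the following.

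**Theorem 3** *Assume (S). For large $t$ and all $0<\epsilon\le1$,*

$$\mathcal N_2(S_t^{\rm last})\asymp\frac{M\eta_t}{\epsilon\sqrt{\lambda_t}},\qquad\mathcal N_2(S_t)\asymp\frac{M\eta_t}\epsilon\times\begin{cases}\lambda_t^{-1/2},&s>d,\\ \lambda_t^{-1/2}\ln t,&s=d,\\ \lambda_t^{-d/(2s)},&s<d.\end{cases}\tag{20}$$

*If also $s>d$, then*

$$\mathcal N_K(S_t^{\rm last})\asymp\frac{M\eta_t}{\epsilon\sqrt{\lambda_t}},\qquad\mathcal N_K(S_t)\asymp\frac{M\eta_t}\epsilon\,\lambda_t^{-1/2-d/(2s)}.\tag{21}$$

**Remark 1** The noise in [4] has order $M\eta_t/(\epsilon\lambda_t)\asymp Mt^{1-2\theta}/\epsilon$. All the rates in Theorem 3 are polynomially smaller, but the gain is not uniform in the kernel. For the Matérn kernel of smoothness $3/2$ in dimension $d\ge4$, (20) gives

$$\mathcal N_2(S_t)\asymp\frac M\epsilon\,t^{\,1-2\theta-3(1-\theta)/(d+3)}.$$

Likewise, for fixed $d\ge2$, the exponent of $\mathcal N_K(S_t)$ tends to $1-2\theta$ as $s\downarrow d$. In contrast, Lemma 1 and the Gaussian process mechanism of [9] give $(\epsilon,\delta)$-privacy with $L^2$ noise $O(r_t\sqrt{\ln(2/\delta)}/\epsilon)$.

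**Remark 2** Borell's lemma [21] states that, for a log-concave random vector and any seminorm, $\|b\|\le C\ln(2/\delta)\,\mathbb E\|b\|$ with probability at least $1-\delta$, where $C$ is absolute. It applies to the partial sums of the series above and passes to the limit. So the perturbation term has the logarithmic dependence on the confidence that was asked for in [4].

**Remark 3** Clipping does not close the gap between the last sample and all samples. Suppose the residual in (1) is clipped to $[-M,M]$. Then Theorems 2 and 3 hold with every set and every rate on their right sides divided by $R_t$.

Indeed, clipping is monotone and $1$-Lipschitz. The difference of two runs therefore evolves as in (7), with each $\gamma_j$ replaced by a number in $[0,\gamma_j]$ and with a bracket of mass at most $2M$. This gives the inclusions of Lemma 1 with $M\eta_t$ in place of $r_t$. For (9), compare the sample whose labels are all zero with the same sample changed to $y_k=M$, where $x_k=x^*$. No clipping occurs because $\eta_k\kappa^2\le1$, and the difference is $M\omega_k\Pi_kK_{x^*}$. The rest of the proofs is unchanged.

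## 5. Conclusion

For algorithm (1), the sensitivity exponent $1-2\theta$ improves to $(1-3\theta)/2$, and no further, for every kernel of rank at least two on a connected space (Theorem 1). For Sobolev kernels with $s>d/2+1$, the earlier samples generate a much larger convex hull than the last sample, although the radii have the same order (Theorem 2). That hull determines the optimal noise for pure privacy, whose exponent cannot be lowered below $1-2\theta$ for all these kernels at once (Theorem 3).

The lower bounds on the noise concern data-independent output perturbation and do not cover other private algorithms. The shape of the sensitivity set is left open for $d/2<s\le d/2+1$ and for analytic kernels such as the Gaussian.
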